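# Private Equilibria in Large Games with Unequal Players

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of computing a correlated equilibrium under $(\varepsilon,\delta)$-joint differential privacy depends on the distribution of influence among $n$ players. Suppose player $i$ can change any other player's payoff by at most $\gamma_i$, where $\gamma_1\ge\dots\ge\gamma_n$ and $\gamma_1\ge1/\mathrm{poly}(n)$. For a fixed number of actions, polynomially many types, constant $\varepsilon\le1$ and $\delta=1/n$, the optimal error is
$$\max_{\tau\le\sqrt n}\ \min_{\tau\le t\le\tau^2}\ t\gamma_t,$$
capped at 1, up to a factor $n^{o(1)}$. A variant of the formula covers small $\varepsilon$. It is tight up to logarithmic factors when $\varepsilon\le1/\log n$ and $1/\mathrm{poly}(n)\le\delta\le\varepsilon/\sqrt n$.

We also treat arbitrary networks in which each influence is at most $n^{-c}$ and the total influence on each player is at most 1. With two actions, polynomially many types, $\varepsilon=1/\log n$ and $\delta=1/n$, the optimal worst-case error is $\tilde\Theta(n^{1/2-c})$ for $c>1/2$. For $0<c\le1/2$ it still vanishes, but only as $(\log n)^{-\Theta(1)}$, whereas additive payoffs allow error $\tilde O(n^{-c/2})$. Our lower bounds use two actions and two types. Our mechanisms for general payoffs are not computationally efficient.

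## 1 Introduction

A mediator who collects the players' preferences and recommends an equilibrium may disclose those preferences through its advice. Kearns, Pai, Roth and Ullman [17] showed how to avoid this in large games. If no player can move another's payoff by more than $\gamma$, a correlated equilibrium can be computed privately with error about $\gamma\sqrt n$. They also proved a nearly matching lower bound for $\gamma=1/n$. Their guarantee treats every player as if she were the most influential one, and it becomes vacuous at $\gamma=n^{-1/2}$. We ask how far it can be improved.

As an example, suppose a clearing house advises $n$ firms on whether to expand. Firm sizes tend to follow power laws [11], so suppose the $i$-th largest firm can move any other's profit by $1/\sqrt{in}$. The bound of [17] says nothing here. Yet if the firms randomize independently, profits fluctuate by only $\tilde O(n^{-1/2})$. This is enough for pure approximate equilibria with that error. When payoffs are additive, it is also enough for private equilibria with that error.

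For general payoffs neither figure is right. The answer is $n^{-1/4+o(1)}$, the combined influence of the $\sqrt n$ largest firms. The mediator can do essentially no better than to ignore what those firms do. The reason is that a few large players and many small ones can combine their strengths. The large players let payoffs react sharply to a secret, and the small players let that secret be long.

### 1.1 Overview of Model and Results

We use the model of [17], with $k$ actions and at most $U$ types per player, and replace its single sensitivity by a *profile* $\gamma_1\ge\dots\ge\gamma_n\ge0$. For $\varepsilon\in(0,1]$ define
$$D_\varepsilon(t)=\max_{t\le i\le n}\gamma_i\min\{i,t/\varepsilon\},\qquad 
\Phi_\varepsilon=\max_{1\le\tau\le\sqrt n}\ \min_{\tau\le t\le\tau^2}D_\varepsilon(t),\tag{1}$$
where $i,t,\tau$ are integers. Since $t\gamma_t\le D_\varepsilon(t)\le t\gamma_t/\varepsilon$, for constant $\varepsilon$ this is the expression in the abstract up to a constant factor. We prove three results.

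1. **A lower bound for every profile** (Theorem 7). If $\delta\le\varepsilon/\sqrt n$, some game with $k=U=2$ forces error at least $\min\{1,\Phi_\varepsilon\}/(2^{O(1+\sqrt{\varepsilon\log n})}\log^3n)$.
2. **A matching upper bound** (Theorem 5). An inefficient mechanism has error $\tilde O(k\Phi_\varepsilon)$, with polylogarithmic dependence on $U$, $1/\delta$ and $1/\Phi_\varepsilon$.
3. **Arbitrary networks** (Theorems 6 and 8). Let the influence of $i$ on $j$ depend on both players, with total influence at most 1 on each player. For fixed $k$ and polynomial $U$, any polynomially small sensitivity gives vanishing error. But for $\varepsilon\le1/\log n$ and $\delta\le\varepsilon/\sqrt n$, the error can be $\Omega(1/\log n)$ already at sensitivity $n^{-1/2}$.

The table gives some cases, for $k=2$, polynomial $U$, constant $\varepsilon$ and $\delta=1/n$. Factors $n^{o(1)}$ and the cap at 1 are omitted.

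| Profile | Upper bound of [17] | Upper bound for additive payoffs | Optimal error |
|---|---|---|---|
| $\gamma_i=1/n$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\gamma_i=1/m$ for $i\le m$, otherwise $0$ | $\sqrt n/m$ | $m^{-1/2}$ | $m^{-1/2}$ |
| $\gamma_i=1/\sqrt{in}$ | $1$ | $n^{-1/2}$ | $n^{-1/4}$ |
| $\gamma_i=1/(i+\sqrt n)$ | $1$ | $n^{-1/4}$ | $1$ |

Two gaps remain. For constant $\varepsilon$, our bounds for profiles differ by $2^{O(\sqrt{\log n})}$. For networks, we do not determine the power of $\log n$, nor do we give a formula for each network.

### 1.2 Related Work and Discussion

**Private Equilibria.** The closest work is [17] and its later version [16]. We borrow from it the use of no-regret learning on privately answered queries, and the division of a hard game into data players and query players. Its approximate-privacy lower bound reduces from subset-sum queries [7]. Linear queries with sensitivities $\gamma_i$ can be answered with error $\tilde O(\|\gamma\|_2/\varepsilon)$, so their hardness does not yield our bound. Rogers and Roth [20] and Cummings et al. [5] treat congestion and aggregative games. Liu, Farina and Ozdaglar [18] study private distributed algorithms for polymatrix games, whose payoffs are additive.

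**Large Games.** Kalai [15] and Azrieli and Shmaya [1] purify mixed equilibria by concentration of measure. With McDiarmid's inequality, their argument gives pure equilibria with error $O(\|\gamma\|_2\sqrt{\log nk})$. For equal players, purification and privacy both break down near $\gamma=n^{-1/2}$. The last row of the table shows that for unequal players they can be polynomially far apart.

**Differential Privacy.** The median mechanism [13, 21] and boosting for queries [9] answer many nonlinear queries with a common sensitivity. Cummings and Durfee [4] study individual sensitivities for a single function. Our upper bounds combine boosting with the exponential mechanism [19] to remove one group of players at a time. To avoid a loss over the rounds of learning, we use the randomized telescoping of Blanchet and Glynn [2], which Ghazi et al. [12] applied to private optimization.

De [6] used nonlinear queries built from codes to prove lower bounds for pure privacy. We use standard expander codes [22]. The new ingredient is to store one secret at many scales, in groups of different size and influence.

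## 2 Model & Preliminaries

There are $n\ge2$ players with a common action set $A$ of size $k\ge2$. Player $j$ has a private utility function $u_j:A^n\to[0,1]$, her *type*, from a public set of size at most $U$. We call these sets a *game*. We write $\log$ for the base-2 logarithm.

**Definition 1 (Influence).** A function on $A^n$ has *differences* $(g_i)$ if changing coordinate $i$ changes its value by at most $g_i$. A game has *influence matrix* $(\gamma_{ij})$ if, for $i\ne j$, changing $a_i$ changes each possible $u_j$ by at most $\gamma_{ij}$. Its *sensitivity* is $\max_{i\ne j}\gamma_{ij}$, and its *total influence* is $\max_j\sum_{i\ne j}\gamma_{ij}$. It has *profile* $(\gamma_i)$ if one can take $\gamma_{ij}=\gamma_i$. We assume $\gamma_1>0$.

**Definition 2 (Approximate Equilibrium).** A distribution on $A^n$ is an *$\alpha$-correlated equilibrium* ($\alpha$-CE) if $\mathbb E\,u_j(a)\ge\mathbb E\,u_j(f(a_j),a_{-j})-\alpha$ for all $j$ and all $f:A\to A$. It is an *$\alpha$-coarse correlated equilibrium* ($\alpha$-CCE) if this holds for constant $f$.

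**Definition 3 (Privacy [8, 17]).** An algorithm is *$(\varepsilon,\delta)$-differentially private* (DP) if its output laws $P,P'$ on any two inputs differing in one coordinate satisfy $P(S)\le e^\varepsilon P'(S)+\delta$ for every event $S$. A mechanism is *jointly* private (JDP) if, whenever only player $i$'s type changes, this holds for the outputs to all players other than $i$.

By iteration, inputs to a DP algorithm that differ in $w$ coordinates satisfy
$$P(S)\le e^{\varepsilon w}\big(P'(S)+w\delta\big).\tag{2}$$

As in [17], our mechanisms send each player $j$ a sequence of mixed strategies $p_{j,1},\dots,p_{j,T}$. They *compute* the distribution obtained by choosing a common uniform $t$ and playing $\prod_jp_{j,t}$.

An algorithm has *cost* $\rho$ if it consists of adaptively chosen $(\rho_r,0)$-DP steps, where the $\rho_r$ are fixed in advance and $\sum_r\rho_r^2\le\rho^2$. We use the following standard facts.

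**Theorem 1 (Composition [3]).** For $\varepsilon\le1$ and $\delta\le1/2$, an algorithm of cost $\varepsilon/\sqrt{8\ln(1/\delta)}$ is $(\varepsilon,\delta)$-DP.

**Theorem 2 (Laplace and Exponential Mechanisms [8, 19]).** Adding $\mathrm{Lap}(g/\rho)$ to a function with differences at most $g$ is $(\rho,0)$-DP. If each $y\in Y$ has a score with differences at most $g$, choosing $y$ with probability proportional to $\exp(-\rho\,\mathrm{score}(y)/2g)$ is $(\rho,0)$-DP. With probability $1-\beta$, the chosen score is within $(2g/\rho)\ln(|Y|/\beta)$ of the minimum.

We also use Freedman's inequality [10]. A sum of martingale differences bounded by $B$, with total conditional variance at most $V$, is $O(\sqrt{V\ln(2/\beta)}+B\ln(2/\beta))$ in absolute value with probability $1-\beta$.

### 2.1 Regret Matching

Our payoff estimates will occasionally be very large, so we need the following form of a result of Hart and Mas-Colell [14].

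**Lemma 1.** There is a deterministic rule choosing a distribution $p_t$ on $A$ from $\hat u_1,\dots,\hat u_{t-1}\in\mathbb R^A$ such that, for every sequence and every $f:A\to A$,
$$\sum_t\sum_bp_t(b)\big(\hat u_t(f(b))-\hat u_t(b)\big)\le2k\Big(\sum_t\|\hat u_t\|_\infty^2\Big)^{1/2}.$$

*Proof.* Put $r_t(b,b')=p_t(b)(\hat u_t(b')-\hat u_t(b))$ and $R_t=\sum_{s\le t}r_s$. Let $p_t$ be stationary for the continuous-time chain whose rates are the positive part $R_{t-1}^+$. Then $\langle R_{t-1}^+,r_t\rangle=0$, so
$$\|R_T^+\|_2^2\le\sum_t\|r_t\|_2^2\le4k\sum_t\|\hat u_t\|_\infty^2.$$
The left side of the lemma is at most $\sqrt k\,\|R_T^+\|_2$. ∎

## 3 Queries with Unequal Sensitivities

Here the database is some $x\in A^n$, and we must estimate $K\ge2$ public queries $f_j(x)$. We *eliminate* a set $H$ of players by privately publishing new queries that do not depend on $x_H$, have the same differences, and have nearly the same values at $x$. Once everyone is eliminated, the queries are constants, and these are our answers.

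The first lemma is the boosting argument of [9]. Let $J$ be the least odd integer above $3\ln K$.

**Lemma 2.** Let $\theta>0$ and $z^1,\dots,z^J\in\mathbb R^K$. Put $\psi(z)=\min\{1,(|z|/\theta-1)_+\}$, and define distributions $w_r(j)\propto\exp\sum_{s<r}\psi(z^s_j)$. If $w_r\{j:|z_j^r|>\theta\}\le1/20$ for every $r$, then $|\mathrm{median}_r\,z_j^r|\le2\theta$ for every $j$.

*Proof.* The normalizing constant starts at $K$ and grows by a factor of at most $1+(e-1)/20<e^{1/10}$ per round. Hence $\sum_r\psi(z_j^r)\le\ln K+J/10<J/2$. So fewer than half of the $|z_j^r|$ reach $2\theta$. ∎

### 3.1 Profiles

**Lemma 3.** Let $b\ge\max\{1,|H|\}$. Suppose all differences of the queries are at most $g$, and those outside $H$ are at most $g'$. For any $\rho>0$, we can eliminate $H$ at cost $\rho$ so that, with probability $1-\beta$, every value changes by at most
$$\mathrm{polylog}(bkK/\beta)\cdot(g\sqrt b+g'b)/\rho.$$

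*Proof.* Set
$$R=\lceil20(b\ln k+\ln(3J/\beta))\rceil,\qquad\rho_1=\rho/\sqrt{4JR},\qquad\rho_2=\rho/\sqrt{2J},$$
$$\nu=(g/\rho_1)\ln(3JR/\beta),\qquad\theta=2\nu+g'R/\rho_2+4Jg/\rho_1.$$
Round $r=1,\dots,J$ publishes some $y^r\in A^H$. Let $z^r_j=f_j(y^r,x_{-H})-f_j(x)$, and define $w_r$ as in Lemma 2. The round has three parts.

1. Draw $R$ indices independently from $w_r$.
2. For each drawn $j$, publish $f_j(x)+\mathrm{Lap}(g/\rho_1)$.
3. Choose $y^r$ by the exponential mechanism with parameter $\rho_2$. The score of $y$ is the largest distance between $f_j(y,x_{-H})$ and the published answer, over the $R$ draws.

The new queries are $\mathrm{median}_r\,f_j(y^r,\cdot)$. Taking a median preserves differences.

For privacy, the exponent defining $w_r$ has differences at most $2Jg/\theta\le\rho_1/2$, so each draw is $(\rho_1,0)$-DP. So is each answer. Given the published answers, the score depends only on $x_{-H}$ and has differences at most $g'$. The squared cost is $2JR\rho_1^2+J\rho_2^2=\rho^2$.

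For accuracy, all noise is at most $\nu$ except with probability $\beta/3$. Then $y=x_H$ has score at most $\nu$. By Theorem 2, except with probability $\beta/3$, each $y^r$ has error at most $2\nu+g'R/\rho_2\le\theta$ on the indices drawn in its round.

Call $y$ *bad* in round $r$ if its error exceeds $\theta$ on $w_r$-mass more than $1/20$. The probability that, in some round, some bad $y$ has error at most $\theta$ on all drawn indices is at most $Jk^be^{-R/20}\le\beta/3$. Otherwise no $y^r$ is bad, and Lemma 2 gives error $2\theta$. ∎

To use this lemma we trim the profile. Write $\Phi=\Phi_\varepsilon$. Let $\tilde\gamma_i=\gamma_i$ if $i\gamma_i>\Phi$, and $\tilde\gamma_i=0$ otherwise. Then
$$\sum_i(\gamma_i-\tilde\gamma_i)\le\Phi(1+\ln n).\tag{3}$$

**Theorem 3.** For every $\rho>0$, any $K$ queries with differences $(\tilde\gamma_i)$ can be answered at cost $\rho$ with error $\mathrm{polylog}(nkK/\beta)\cdot\varepsilon\Phi/\rho$, with probability $1-\beta$.

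*Proof.* Put $D_\varepsilon(t)=0$ for $t>n$. By (1), for each integer $\tau\ge1$ there is $t\in[\tau,\tau^2]$ with $D_\varepsilon(t)\le\Phi$. So we can choose $t_0=1$ and $t_{s+1}\in[2t_s,4t_s^2]$, all satisfying $D_\varepsilon(t_s)\le\Phi$, until $t_s>n$. There are at most $1+\log n$ blocks $[t_s,t_{s+1})$.

If $i\ge t_s$ and $\tilde\gamma_i>0$, then $\gamma_i\min\{i,t_s/\varepsilon\}\le\Phi<i\gamma_i$. Thus $\tilde\gamma_i\le\varepsilon\Phi/t_s$ for all $i\ge t_s$.

Eliminate the blocks in order, dividing $\rho$ and $\beta$ equally among them. For block $s$, apply Lemma 3 with $b=t_{s+1}$, $g=\varepsilon\Phi/t_s$ and $g'=\varepsilon\Phi/t_{s+1}$. These satisfy $g\sqrt b+g'b\le3\varepsilon\Phi$. ∎

### 3.2 Networks

In a network there is no fixed order of players from heavy to light. A player is heavy if she affects many of the queries being sampled, and the sampling distribution is itself private. We therefore discover the heavy players in stages and eliminate them recursively before drawing more samples.

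Fix $k$ and $c\in(0,1]$. A *network family* consists of $n^{O(1)}$ queries $f_j:A^n\to[0,1]$, where $f_j$ has public differences $(\gamma_{ij})_i$ that are at most $n^{-c}$ and sum to at most 1. The *privacy loss* of a step is the log-ratio of the densities of its output under $x$ and a neighbor $x'$, given the earlier outputs. If for all neighbors the total loss is at most $\varepsilon$ except with probability $\delta$, the algorithm is $(\varepsilon,\delta)$-DP. Put
$$b_d=n^{cd/2},\qquad\theta_d=(\ln n)^{-3^{-d}},\qquad\varepsilon_0=\exp(-(\ln n)^{1/3}).$$

**Lemma 4.** Fix an integer $d\ge0$. Any set $H$ of at most $b_d$ players can be eliminated from a network family in $(\log n)^{O(1)}$ steps, producing another network family. For every $x$ and neighbor $x'$, except with probability $n^{-\omega(1)}$ over the run on $x$, every value changes by at most $\theta_d$ and every step has privacy loss at most $\varepsilon_0$.

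The proof is in Appendix A.1.

## 4 Private Equilibrium Computation

The *payoff queries* of a game are the at most $nkU$ functions $a\mapsto u(b,a_{-j})$, one for each player $j$, possible type $u$ and action $b$. We first turn answers to these queries into equilibria, and then prove the lower bounds.

### 4.1 From Queries to Equilibrium

The answers of Section 3 are biased, so their errors do not average out. Asking for full accuracy in every round of learning would cost a polynomial factor. Instead, we ask for accuracy $2^{-\ell}$ in only a $4^{-\ell}$ fraction of the rounds.

Below, $\varepsilon\le1$ and $0<\beta,\delta\le1/2$. The notation $\tilde O(k\varphi)$ hides a polynomial in $\ln(nkU/(\beta\delta\min\{1,\varphi\}))$.

**Theorem 4.** Suppose that for all $\rho>0$ and $\beta'\in(0,1)$, the payoff queries can be answered at cost $\rho$ with error $\mathrm{polylog}(nkU/\beta')\cdot\Psi/\rho$, with probability $1-\beta'$. Then an $(\varepsilon,\delta)$-JDP mechanism computes an $\tilde O(k\Psi/\varepsilon)$-CE with probability $1-\beta$.

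*Proof.* We may assume $\varphi=\Psi/\varepsilon<1$. Let $\Lambda=\ln(nkU/(\beta\delta\varphi))$. Let $h$ be the largest integer with $2^h\le1/(\varphi\Lambda^C)$, for a large constant $C$. If $h<1$ the claim is trivial. Otherwise put $T=4^h\lceil20\Lambda\rceil$.

Draw independent bits $\xi_{t,\ell}$ of mean $4^{-\ell}$ for $t\le T$ and $1\le\ell\le h$. If $\sum_t\xi_{t,\ell}>2T4^{-\ell}$ for some $\ell$, stop with a fixed output. By a Chernoff bound this has probability at most $\beta/3$. Otherwise, round $t$ runs as follows.

1. Compute each $p_{j,t}$ by Lemma 1 from the earlier estimates for player $j$'s reported type. Draw $a^t\sim\prod_jp_{j,t}$.
2. Let $Z_{t,\ell}$ be the answers on database $a^t$ at accuracy $2^{-\ell}$, with failure probability $\beta/(3hT)$. Let $Z_{t,0}=0$. Let $Y_{t,\ell}$ be $Z_{t,\ell}-Z_{t,\ell-1}$, clipped to $[-3\cdot2^{-\ell},3\cdot2^{-\ell}]$.
3. Use the estimates $\hat u_t=\sum_\ell\xi_{t,\ell}4^\ell Y_{t,\ell}$. Only the $Z_{t,\ell}$ needed for this sum are actually computed.

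*Privacy.* Fix the bits $\xi$ and each player's random seeds for drawing actions. Then $a^t_j$ depends only on the earlier transcript and on $j$'s type. So changing one type changes one coordinate of each database. Computing $Z_{t,\ell}$ costs $2^\ell\Psi\Lambda^{O(1)}$, so the total squared cost is
$$T\Psi^2\Lambda^{O(1)}\le\varepsilon^2\Lambda^{O(1)-2C}.$$
For large $C$, Theorem 1 makes the transcript $(\varepsilon,\delta)$-DP. Each player's output is a function of the transcript and her own type, which gives JDP. Averaging over the fixed randomness preserves this.

*Accuracy.* Analyze the process without the stopping rule, imagining that all $Z_{t,\ell}$ are generated. They are all accurate except with probability $\beta/3$. Fix a player $j$, restrict all vectors to her type, and let $\bar u_t$ be her expected payoff vector in round $t$. Then
$$\hat u_t-\bar u_t=\Big(\hat u_t-\sum_\ell Y_{t,\ell}\Big)+\big(u_j(\cdot,a^t_{-j})-\bar u_t\big)+\Big(\sum_\ell Y_{t,\ell}-u_j(\cdot,a^t_{-j})\Big).$$
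When all answers are accurate, nothing is clipped, the last sum telescopes, and the last term is at most $2^{-h}$.

The sum $X_t$ of the first two terms is a martingale difference. Its entries are $O(2^h)$ and have conditional variance $O(h)$. By Freedman's inequality, except with probability $\beta/3$,
$$\Big|\sum_tp_{j,t}(b)\big(X_t(b')-X_t(b)\big)\Big|=O(\Lambda\sqrt T)\qquad\text{for all }j,b,b'.$$
If the mechanism does not stop, then $\sum_t\|\hat u_t\|_\infty^2\le36\sum_{t,\ell}\xi_{t,\ell}4^\ell\le72hT$. By Lemma 1, the average gain from any deviation $f$ is $O(k\Lambda/\sqrt T+2^{-h})=\tilde O(k\varphi)$. ∎

### 4.2 Upper Bounds

**Theorem 5.** Every game with profile $(\gamma_i)$ has an $(\varepsilon,\delta)$-JDP mechanism that computes an $\tilde O(k\Phi_\varepsilon)$-CE with probability $1-\beta$.

*Proof.* For each $i$ with $\tilde\gamma_i=0$, replace $a_i$ by a default action in everyone else's utility. By (3), payoffs change by at most $\Phi_\varepsilon(1+\ln n)$, so the equilibrium error changes by at most twice this. Apply Theorems 3 and 4 to the modified game, with $\Psi=\varepsilon\Phi_\varepsilon$. ∎

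**Theorem 6.** Fix $k$, $c\in(0,1]$ and $C\ge1$, and let $n$ be large. Every game with sensitivity at most $n^{-c}$, total influence at most 1 and $U\le n^C$ has a $((\log n)^{-C},n^{-C})$-JDP mechanism that computes an $O((\log n)^{-c'})$-CE with probability $1-n^{-C}$. Here $c'=3^{-\lceil2/c\rceil}$.

*Proof.* Run $T=\lceil\ln^3n\rceil$ rounds, drawing $a^t$ as in Theorem 4. Obtain $\hat u_t$ by eliminating all players with Lemma 4, taking $d=\lceil2/c\rceil$. The total privacy loss is at most $\varepsilon_0(\log n)^{O(1)}$ except with probability $n^{-\omega(1)}$. JDP follows as before.

The estimates lie in $[0,1]$ and are within $\theta_d$ of the payoffs against $a^t$. Lemma 1 and Freedman's inequality give error $O(\theta_d+\sqrt{\ln n/T})=O(\theta_d)$. ∎

For comparison, call a game *additive* if every type has the form $u_j(a)=\sum_{i\ne j}g_{ij}(a_j,a_i)$.

**Corollary 1.** Two-action additive games admit error $\tilde O(\sigma/\varepsilon)$, where $\sigma^2=\max_j\sum_{i\ne j}\gamma_{ij}^2$. With sensitivity $\gamma$ and total influence at most 1, we have $\sigma\le\sqrt\gamma$.

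*Proof.* Take $A=\{0,1\}$. Publishing the vector of all $a_i+\mathrm{Lap}(1/\rho)$ has cost $\rho$. The payoff queries are affine, with coefficients at most $\gamma_{ij}$ in absolute value. By Bernstein's inequality, evaluating them at the noisy vector has error $O(\sigma\ln(nU/\beta')/\rho)$. Apply Theorem 4. ∎

### 4.3 A Lower Bound

Our lower bounds apply even if each player receives just one action. Call such a mechanism *$\alpha$-accurate* if, on every input, there is an event of probability at least $9/10$ conditioned on which the recommended actions form an $\alpha$-CCE. A mechanism that computes an $\alpha$-CE with probability $9/10$ yields an $\alpha$-accurate one, with the same privacy, by sampling.

**Theorem 7.** Let $n$ exceed an absolute constant, $\varepsilon\in(0,1]$ and $\delta\le\varepsilon/\sqrt n$. For every profile there is a game with that profile and $k=U=2$ in which every $\alpha$-accurate $(\varepsilon,\delta)$-JDP mechanism has
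$$\alpha\ge\frac{\min\{1,\Phi_\varepsilon\}}{2^{O(1+\sqrt{\varepsilon\log n})}\log^3n}.$$

**Theorem 8.** Let $n$ exceed an absolute constant, $0<\varepsilon\le1/\log n$, $\delta\le\varepsilon/\sqrt n$ and $0<\gamma\le1/2$. There is a game with $k=U=2$, sensitivity at most $\gamma$ and total influence at most 1 in which every $\alpha$-accurate $(\varepsilon,\delta)$-JDP mechanism has
$$\alpha=\Omega\big(\min\{\gamma\sqrt n,\ 1/\log(1/\gamma)\}\big).$$

Together with Theorems 5 and 6, this gives the rates for networks stated in the abstract.

We sketch the idea here and give the proofs in Appendix A.2. The secret is a string of $\tau^2$ symbols. Each query player has a stake $\zeta$ in guessing the sign of a random sum over these symbols. Accurate guesses reveal most of the secret. The sum typically has size $\tau$, so a change in $t$ symbols moves her payoff by up to $\zeta\min\{1,t/\tau\}$.

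We must encode the secret in the data players' actions so that their influence can account for this movement. At the same time, changing one symbol must affect few players. We use one group for each scale $t$ between $\tau$ and $\tau^2$. The group has about $t$ players, each of influence about $\zeta/t$, and holds a sparse hash that detects any change in at most about $t$ symbols. Larger changes may escape it, but a larger group detects them. Such groups exist, up to small factors, when $t\gamma_t\ge\zeta$ throughout $[\tau,\tau^2]$.

For many profiles the answer has a simple form.

**Corollary 2.** Suppose $i\gamma_i$ is nondecreasing, and let $m=\min\{n,\lceil\sqrt n/\varepsilon\rceil\}$. Then $m\gamma_m/4\le\Phi_\varepsilon\le m\gamma_m$. Hence $\Phi_\varepsilon$ is within a factor $O(\log n)$ of $\gamma_1+\dots+\gamma_m$.

*Proof.* For $\tau\le\sqrt n$, considering $i\le m$ and $i>m$ separately gives $D_\varepsilon(\tau)\le m\gamma_m$. For $\tau=\lfloor\sqrt n\rfloor$ and $t\in[\tau,\tau^2]$, taking $i=\max\{t,m\}$ gives $D_\varepsilon(t)\ge m\gamma_m/4$. Finally, $\gamma_m\le\gamma_i\le m\gamma_m/i$ for $i\le m$. ∎

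For these profiles and fixed $k$, error $\tilde O(\Phi_\varepsilon)$ is attained efficiently and for unrestricted types. Replace the first $m$ players' actions by defaults in the others' utilities, and run the Laplace-based mechanism of [17] with sensitivity $\gamma_m$.

### 4.4 Incentive Properties

A jointly private $\alpha$-CE limits the gain from opting out or disobeying to $O(\alpha+\varepsilon+\delta)$. It does not by itself cover misreporting and then using the resulting advice [16].

For $\gamma_i=n^{a-1}i^{-a}$ with $0\le a<1$, Corollary 2 gives $\Phi_\varepsilon=\Theta(\min\{1,(\varepsilon\sqrt n)^{a-1}\})$. For fixed $k$ and $\delta\le\varepsilon/\sqrt n$, the smallest possible $\alpha+\varepsilon$ is therefore
$$\tilde\Theta\big(n^{-(1-a)/(4-2a)}\big).$$
At $a=0$ this is the rate $n^{-1/4}$ of [17], so no better private mechanism improves that rate by this argument. We make no claim about mediators that achieve truthfulness without privacy.

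## A Proofs

### A.1 Proof of Lemma 4

We use induction on $d$, and discard events of probability $n^{-\omega(1)}$ throughout. For $d=0$, set the single player's action to a default, at error at most $n^{-c}\le\theta_0$.

Assume the lemma for $d$, and let $|H|\le b=b_{d+1}$. Put
$$\theta=\theta_{d+1},\qquad\kappa=n^{\theta^2},\qquad M=n^{\theta^{3/2}},\qquad m^*=\lceil\theta^{-5/4}\rceil.$$
Then $\theta_d=\theta^3$. Also $\kappa\ge1/\varepsilon_0$ exceeds every fixed power of $\log n$, while $M=\kappa^{\omega(1)}$ and $M^{m^*+1}=n^{o(1)}$.

We publish $J$ families $h^1,\dots,h^J$ that do not depend on $x_H$, and output their median. Apply Lemma 2 with threshold $\theta/2$ to the errors $h_j^r(x)-f_j(x)$. In round $r$ its distribution is $w(j)\propto\exp(\eta\phi_j(x))$, where
$$\eta=\frac{4J}\theta,\qquad\phi_j=\frac1{2J}\sum_{s<r}\min\big\{\theta/2,\ (|h_j^s-f_j|-\theta/2)_+\big\}.$$
The query $\phi_j$ takes values in $[0,1]$ and has the same differences as $f_j$. It suffices to construct $h^r$ whose error exceeds $\theta/2$ on $w$-mass at most $1/20$.

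**Sampling.** The *load* of player $i$ under a distribution on indices $j$ is the expectation of $\gamma_{ij}$. Loads sum to at most 1. Start with $G_0=\emptyset$. For $q=0,\dots,d$, do the following.

1. By induction, eliminate $G_q$ from the $2K$ queries $f_j,\phi_j$, obtaining $f_j',\phi_j'$. Let $w'(j)\propto\exp(\eta\phi_j'(x))$.
2. In a single step, publish $R_q=\lceil b_{q+1}n^{c/4}\rceil$ independent pairs $(j,z)$, where $j\sim w'$ and $z=f_j'(x)+\mathrm{Lap}(\sigma)$ with $\sigma=\theta^2/\ln^2n$.
3. Let $\hat\ell_i$ be the load under the empirical distribution of this sample. Set $G_{q+1}=\{i:\hat\ell_i\ge1/b_{q+1}\}$.

Since $|G_q|\le b_q\le b_d$, the induction hypothesis applies. In every phase, $w$ and $w'$ agree pointwise within a factor $\exp(2\eta\theta^3)=\kappa^{O(1)}$. All noise is at most $\theta^2$.

By a Chernoff bound, every player whose $w'$-load is at least $2/b_{q+1}$ belongs to $G_{q+1}$. Consequently, in phase $q$ every $i\notin G_q$ has $w'$-load $\ell_i\le\kappa^{O(1)}/b_q$. For $q=0$ this is trivial.

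**Privacy of a sample.** Let $x,x'$ differ at $i$. If $i\in G_q$, the loss is zero. Otherwise, since $\eta n^{-c}\le1$, the logarithm of the normalizer of $w'$ changes by at most $2\eta\ell_i$. So the loss $X$ of one pair $(j,z)$ satisfies
$$|X|\le(\eta+1/\sigma)\gamma_{ij}+2\eta\ell_i\le n^{-c+o(1)},\qquad\mathbb EX^2\le n^{-c+o(1)}/b_q.$$
Since $\mathbb Ee^{-X}=1$ and $e^{-X}\le1-X+X^2$, we have $\mathbb EX\le\mathbb EX^2$. The loss of the whole sample therefore has mean and variance at most $n^{-c/4+o(1)}$. By Freedman's inequality it is at most $\varepsilon_0=n^{-o(1)}$.

**Constructing $h^r$.** Use $f'$, $w'$ and the sample of the last phase. For $m=1,\dots,m^*$, let
$$H_m=H\cup\Big\{i:\hat\ell_i>\frac1{bM^m}\Big\},\qquad I_m=\Big\{i:\frac1{bM^{m+1}}<\hat\ell_i\le\frac1{bM^m}\Big\}.$$
Then $|H_m|\le2bM^m$. Assign each index $j$ to the first $m$ minimizing $\sum_{i\in I_m}\gamma_{ij}$. The $I_m$ are disjoint, so this sum is at most $\theta^{5/4}$.

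For $j$ assigned to $m$ and $y\in A^{H_m}$, let $h_{j,y}$ be $f_j'$ with $y$ substituted on $H_m$ and defaults on $I_m\setminus H_m$. Choose $y_m$ by the exponential mechanism with parameter $\varepsilon_0$ and score
$$\frac1{R_d}\sum_{(j,z)\ \text{sampled},\ j\ \text{assigned to}\ m}\big(|h_{j,y}(x)-z|-\theta/8\big)_+.$$
Set $h^r_j=h_{j,y_m}$ for $j$ assigned to $m$. This query does not depend on $x_H$ and has the required range and differences.

The score has differences at most $1/(bM^{m+1})$. It vanishes at $y=x_{H_m}$, since $\theta^{5/4}+\theta^2\le\theta/8$. By Theorem 2, the chosen score is at most $\kappa^{O(1)}/M$. Each sampled $j$ with $|h_j^r(x)-f_j'(x)|>\theta/4$ contributes at least $\theta/16$ to one of the $m^*$ sums. So such $j$ make up at most a $\kappa^{O(1)}/M$ fraction of the sample.

Given $f'$, the family $h^r$ is determined by $(H_m,I_m,y_m)_{m\le m^*}$. All these sets have size at most $bn^{o(1)}$, so there are at most $\exp(bn^{o(1)})$ possibilities. By Hoeffding's inequality, for all of them the sample fraction is within $n^{-c/16}$ of the $w'$-mass. Passing from $w'$ to $w$ and from $f'$ to $f$ gives
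$$w\{j:|h_j^r(x)-f_j(x)|>\theta/2\}\le\kappa^{O(1)}/M<1/20.$$

Each of the $J$ rounds uses $d+1$ recursive calls, $d+1$ samples and $m^*$ exponential mechanisms. The number of steps is therefore polylogarithmic. ∎

### A.2 Proofs of Theorems 7 and 8

Write $\mathrm{dist}$ for Hamming distance. We begin with the hashes and the queries.

**Lemma 5.** Let $S=2^s$ with $s\ge8$. Let $N,d,t^*,m$ be positive integers with $d\ge8\log(4N)/s$ and $m\ge Sdt^*$. There are $N$ vectors in $\mathbb F_2^m$, each of weight at most $d$, such that the sum of any $t\le t^*$ of them has weight at least $dt/2$.

*Proof.* Let each vector be a sum of $d$ independent random unit vectors. For a fixed set of $t$ vectors, each of the $dt$ choices repeats an earlier one with conditional probability at most $1/S$. If at most $dt/4$ choices are repeats, then at least $dt/2$ coordinates are chosen exactly once. More repeats occur with probability at most
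$$2^{dt}S^{-dt/4}\le S^{-dt/8}\le(4N)^{-t}.$$
The union bound $\sum_{t\ge1}N^t(4N)^{-t}<1$ finishes the proof. ∎

**Lemma 6.** There are constants $p\in(0,1)$ and $C_0$ with the following property. For integers $\tau\ge4$ and $K\ge C_0\tau^2\ln n$, there are $f_1,\dots,f_K:[n]^{\tau^2}\to[-1,1]$ such that:

1. $|f_j(v)-f_j(v')|\le2\min\{1,\mathrm{dist}(v,v')/\tau\}$ for all $j,v,v'$;
2. if $\mathrm{dist}(v,v')\ge\tau^2/2$, then $f_j(v)=1$ and $f_j(v')=-1$ for at least $pK$ indices $j$.

*Proof.* Take independent random signs $\chi_j(r,b)$, and let $f_j(v)$ be $\tau^{-1}\sum_r\chi_j(r,v_r)$ clipped to $[-1,1]$. Property 1 is immediate.

For $v,v'$ at distance $t\ge\tau^2/2$, the two sums are $X+Y$ and $X+Y'$. Here $X,Y,Y'$ are independent sums of $\tau^2-t$, $t$ and $t$ signs. Chebyshev's inequality gives $\Pr[|X|\le\tau]\ge1/2$. Also $\Pr[Y\ge2\tau]\ge\Pr[Y\ge\sqrt{8t}]\ge p_0$ for an absolute $p_0>0$, since the middle probability is positive for every $t\ge8$ and has a positive limit.

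Each $j$ thus separates the pair with probability at least $2p:=p_0^2/2$. Fewer than $pK$ do so with probability at most $e^{-pK/4}$. With $C_0=9/p$, a union bound over the $n^{2\tau^2}$ pairs applies. ∎

The next lemma contains the construction.

**Lemma 7.** Let $n$ be large and $\delta\le\varepsilon/\sqrt n$. Take integers $s\ge8$ and $\tau\ge4$, and put $S=2^s$, $L=\lceil\log_S\tau\rceil$ and $t_\ell=\tau S^\ell$ for $0\le\ell<L$. Suppose there are $\zeta\in(0,1]$, integers $d_\ell$ and disjoint sets of players $P_0,\dots,P_{L-1},Q$ such that:

- (a) $d_\ell\ge24(\log n)/s$ and $2\varepsilon\sum_\ell d_\ell\le(\ln n)/4$;
- (b) $|P_\ell|=2S^2d_\ell t_\ell$, and $\gamma_i\ge\zeta/(d_\ell t_\ell)$ for all $i\in P_\ell$;
- (c) $|Q|\ge C_0\tau^2\ln n$.

Then in some game with this profile and $k=U=2$, every $\alpha$-accurate $(\varepsilon,\delta)$-JDP mechanism has $\alpha>(p/20)\min\{\zeta,1/(S^2L)\}$.

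*Proof.* **The encoding.** For each $\ell$, apply Lemma 5 with $d=d_\ell$, $t^*=2St_\ell$ and $N=\tau^2n\le n^2$. Index the vectors as $c_\ell(r,b)$, for $r\le\tau^2$ and $b\in[n]$. Let $P=\bigcup_\ell P_\ell$. Encode $v\in[n]^{\tau^2}$ as $X(v)\in\{0,1\}^P$, whose part on $P_\ell$ is $\sum_rc_\ell(r,v_r)$ modulo 2. Changing one symbol changes at most $w=2\sum_\ell d_\ell$ bits.

Define the metric
$$\Delta(x,x')=\sum_\ell\frac{\mathrm{dist}(x_{P_\ell},x'_{P_\ell})}{d_\ell t_\ell}.$$
Let $t=\mathrm{dist}(v,v')$, and take the least $\ell$ with $t\le St_\ell$. It exists because $St_{L-1}\ge\tau^2$. On $P_\ell$ the two encodings differ by a sum of $2t$ vectors, hence in at least $d_\ell t$ bits. Either $\ell=0$ or $t>t_\ell$. Therefore
$$\Delta(X(v),X(v'))\ge t/t_\ell\ge\min\{1,t/\tau\}.\tag{4}$$

**The game.** Take the queries of Lemma 6, indexed by $j\in Q$. Let $F_j(x)$ be the standard Lipschitz extension
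$$\min_v\big\{f_j(v)+2\Delta(x,X(v))\big\},$$
clipped to $[-1,1]$. It is 2-Lipschitz for $\Delta$. By (4) and property 1, $F_j(X(v))=f_j(v)$.

A *data player* $i\in P$ has type $x_i\in\{0,1\}$ and utility $\mathbf 1[a_i=x_i]$. A *query player* $j\in Q$ has actions labelled $\pm1$ and the single utility
$$u_j(a)=\tfrac12+\tfrac\zeta2\,a_jF_j(a_P).$$
Everyone else has constant utility. A player in $P_\ell$ changes $u_j$ by at most $\zeta/(d_\ell t_\ell)$, so by (b) the game has the required profile.

**Equilibria reveal the secret.** Define
$$\mathrm{loss}(a,v)=\frac1{|Q|}\sum_{j\in Q}\big(|f_j(v)|-a_jf_j(v)\big)\ge0.$$
Consider an $\alpha$-CCE for the types $X(v)$. Each data player departs from her type with probability at most $\alpha$. So $\mathbb E\,\Delta(a_P,X(v))\le2S^2L\alpha$, and $\mathbb E|F_j(a_P)-f_j(v)|\le4S^2L\alpha$. Comparing with both constant actions of a query player gives $\mathbb E[a_jF_j]\ge|\mathbb EF_j|-2\alpha/\zeta$. If the conclusion of the lemma fails, then
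$$\mathbb E\,\mathrm{loss}(a,v)\le8S^2L\alpha+2\alpha/\zeta\le p/2.$$

Let $\hat v$ minimize $\mathrm{loss}(a,\cdot)$, with ties broken by a fixed rule. By property 2, strings at distance at least $\tau^2/2$ have losses summing to at least $2p$. So whenever $\mathrm{loss}(a,v)<p$, the strings $\hat v$ and $v$ agree in more than half their positions. By Markov's inequality, the mechanism's output has this property with probability at least $\frac9{10}\cdot\frac12$. For uniformly random $v$ and position $r$, we conclude that $\Pr[\hat v_r=v_r]>1/5$.

**Privacy hides the secret.** The string $\hat v$ depends only on the query players' outputs, so it is $(\varepsilon,\delta)$-DP in the data players' types. Fix $r$ and all other symbols. By (2) and (a), for every $b\in[n]$,
$$\Pr[\hat v_r=b\mid v_r=b]\le n^{1/4}\Big(\Pr[\hat v_r=b\mid v_r=1]+\frac{\ln n}{4\sqrt n}\Big).$$
The average over $b$ is at most $n^{-3/4}+n^{-1/4}\ln n<1/5$, a contradiction. ∎

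*Proof of Theorem 7.* Put $\lambda=\log n$ and
$$s=\lceil30(1+\sqrt{\varepsilon\lambda})\rceil,\qquad S=2^s,\qquad d=\lceil24\lambda/s\rceil,\qquad W=S^2\lceil\lambda\rceil^3.$$
Let $\tau_0$ attain the maximum in (1), and write $\Phi=\Phi_\varepsilon$. We show that $\alpha=\Omega(\min\{1,\Phi\}/W)$.

*Case $\tau_0\ge4W$.* Apply Lemma 7 with $\tau=\lceil\tau_0/W\rceil$. We have $\tau_0\le W\tau\le5\tau_0/4$, so $\tau_0\le Wt_\ell\le W\tau^2\le\tau_0^2$. By (1) there is $i_\ell\ge Wt_\ell$ with
$$\gamma_{i_\ell}\ge\Phi/\mu_\ell,\qquad\text{where }\mu_\ell=\min\{i_\ell,Wt_\ell/\varepsilon\}\ge Wt_\ell.$$
Set $d_\ell=\max\{d,\lfloor\mu_\ell/(Wt_\ell)\rfloor\}$ and $\zeta=\min\{1,\Phi/(2W)\}$.

For (a), large $n$ gives $L\le\lambda/s$, and $\varepsilon d_\ell\le1+24\varepsilon\lambda/s$. Hence
$$2\varepsilon\sum_\ell d_\ell\le2\lambda/s+48\varepsilon\lambda^2/s^2\le0.12\lambda<(\ln n)/4.$$

For (b), we have $\mu_\ell\le2Wd_\ell t_\ell$, so all of the first $i_\ell$ players have enough influence. The required group size is
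$$2S^2d_\ell t_\ell\le2S^2d\mu_\ell/W\le i_\ell/(2L).$$
So disjoint sets $P_\ell\subseteq[i_\ell]$ can be chosen greedily in increasing order of $i_\ell$, using at most $n/2$ players in all. The remaining players satisfy (c), since $\tau^2\le2n/W^2$. Lemma 7 gives the bound, because $S^2L\le W$.

*Case $\tau_0<4W$.* Here $D_\varepsilon(1)\ge D_\varepsilon(\tau_0)/\tau_0\ge\Phi/(4W)$. Let $i$ attain $D_\varepsilon(1)$, and put $m=\min\{n-1,i,\lfloor1/\varepsilon\rfloor\}$. Then $m\gamma_m\ge D_\varepsilon(1)/4$.

Let players $1,\dots,m$ be data players. Give player $n$ the utility $\frac12+\frac\zeta2a_nF$, where $\zeta=\min\{1,m\gamma_m\}$ and $F=1-\frac2m\sum_{i\le m}a_i$. Everyone else has constant utility.

Suppose $\alpha\le\zeta/30$. If all data types are 0, an $\alpha$-CCE has $\mathbb E[1-F]\le2\alpha$, and hence $\mathbb E\,a_n\ge1-4\alpha-2\alpha/\zeta\ge0.8$. So the mechanism recommends $a_n=1$ with probability at least $0.81$. Symmetrically, if all data types are 1, it does so with probability at most $0.19$. By (2), $0.81\le e(0.19+n^{-1/2})$, which is false for large $n$. ∎

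*Proof of Theorem 8.* In Lemma 7 take $s=60$, all $d_\ell=d=\lceil0.4\log n\rceil$, and
$$\tau=\max\big\{4,\ \lceil\min\{1/\gamma,\sqrt n\}/d\rceil\big\},\qquad\zeta=\min\big\{1/(2S^2L),\ \gamma d\tau\big\}.$$
Condition (a) holds because $\varepsilon d\le1$ and $L\le(\log n)/60$. The groups in (b) and (c) need $O(\tau^2\log n)=O(n/\log n)$ players, so they fit.

Give each player in $P_\ell$ influence $\zeta/(dt_\ell)\le\gamma$, and everyone else influence zero. The total influence is at most $2S^2L\zeta\le1$. Lemma 7 gives $\alpha=\Omega(\zeta)$. Finally, $L=O(\log(1/\gamma))$ and $\gamma d\tau\ge\min\{1,\gamma\sqrt n\}$. ∎
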